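\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\MF}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Matrix Fisher--Gaussian Distribution\\ and the Free Rigid Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix Fisher--Gaussian (MFG) distribution of Wang and Lee couples an attitude to a linear variable through a vector $\nu$ and a matrix $J=\tr(S)I-S$, which has the form of an inertia matrix. For small uncertainties, $\nu$ is distributed like the angular momentum of a rigid body with this inertia in thermal equilibrium. This paper asks whether the rigid body is still present when the uncertainties are large, and shows that it is. Whenever $J$ is nonsingular, the distribution of $\nu$ is exactly invariant under Euler's equation, and the attitude error commutes in distribution with the rotational Brownian motion of covariance $J^{-1}$. An elementary density for $\nu$ is obtained when $S$ has rank at least two. When the singular values are distinct, all Fourier coefficients of the matrix Fisher distribution are diagonalized by Lam\'e harmonics, with each eigenvalue given by a single integral. When $\det S\geq0$, the linear variable is dominated in the convex order by its Gaussian approximation at every level of concentration. Finally, two matrix Fisher distributions on $\SO$ with symmetric parameters $F,\tilde F$ are shown to commute under convolution if and only if $F\tilde F=\tilde FF$ and $I,F^2,\tilde F^2$ are linearly dependent.
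\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} attitude uncertainties call for probability distributions defined directly on the rotation group $\SO$. The standard choice is the matrix Fisher distribution \cite{downs,khatri}, on which Bayesian attitude estimators have been built \cite{lee}. To estimate a gyro bias together with the attitude, Wang and Lee \cite{mfg} extended it to the matrix Fisher--Gaussian (MFG) distribution on $\SO\times\R^n$. MFG has since been applied to pose estimation from contact forces \cite{chen}, and a conjugate alternative to it has been proposed \cite{bcd}.

These distributions are understood best when they are concentrated, because they are then nearly Gaussian. For a general parameter, the normalizing constant can be obtained by Laplace inversion \cite{kume} or from holonomic differential equations \cite{sei,adamer}. The first two moments of the attitude are given in \cite{lee}, and higher moments can be computed recursively \cite{higher}. For the marginal distribution of the linear variable, \cite{mfg} provides the mean and the covariance.

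The definition of MFG hints at more structure. Let $S$ contain the proper singular values of the matrix Fisher parameter, and let $Q$ be the attitude error in the principal axes. The correlation is expressed through
\begin{equation}\label{eqn:nuJ}
\nu=(QS-SQ^T)^\vee,\qquad J=\tr(S)I-S.
\end{equation}
In \cite{mfg} these expressions come from conditioning a Gaussian distribution, and no mechanics is involved. Yet they are the angular momentum and the inertia matrix of the discrete rigid body of Moser and Veselov \cite{mv}, which also underlies Lie group variational integrators \cite{lgvi}. In the concentrated limit, $\nu$ follows $\mathcal N(0,J)$, the thermal equilibrium of that body, and $Q$ resembles a Brownian motion in its kinetic energy metric. It is natural to ask whether this is an accident of the limit. \emph{Is MFG exactly related to the rigid body with inertia $J$ when the uncertainty is large?}

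In this paper, we show that it is, for both parts of MFG. We first consider the linear part. If $S$ has rank at least two, the density of $\nu$ is an elementary function of the two conserved quantities of the rigid body. Hence it is a stationary distribution of Euler's equation when $J$ is nonsingular. Using the resulting symmetry, we prove that if $\det S\geq0$, the Gaussian approximation of MFG never underestimates the expectation of a convex function of the linear variable. Under the same condition, the miss probability of a Gaussian confidence ellipsoid is at most $e$ times its nominal value.

The second part of this paper concerns the attitude. We determine all rotational Brownian motions that commute in distribution with $Q$. The one with covariance $J^{-1}$ is among them whenever it is defined. For distinct singular values, the eigenfunctions of the quantum asymmetric top diagonalize the Fourier coefficients of $Q$, and we compute every eigenvalue. This gives a nonrecursive formula for moments of all orders, and the exact distribution of an anisotropic matrix Fisher random walk. We then classify the commuting pairs of matrix Fisher distributions on $\SO$ with symmetric parameters. They include pairs without any axis of rotational symmetry.

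To our knowledge these results are new, but several ideas behind them are not. The two conservation laws are due to Moser and Veselov \cite{mv}. The closest precedent for the diagonalization is Rae's solution of the anisotropic classical Heisenberg chain on the two-sphere by ellipsoidal wave functions \cite{rae}. Commutation in distribution is known for isotropic random matrices \cite{ipsen}, where it follows from invariance. Convex domination is known for log-concave perturbations of a Gaussian distribution \cite{harge}, which do not include conditioning on $\SO$. Likewise, the score of a Euclidean density is sub-Gaussian under a pointwise bound on the Hessian of its logarithm \cite{negrea}. Here the required bound is obtained only after conditioning.

Section II reviews MFG and derives the identities used later. The linear part and the attitude part are studied in Sections III and IV. Examples are given in Section V, and conclusions in Section VI.

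\section{Matrix Fisher--Gaussian Distribution}

\subsection{Notations and Basic Identities}

The hat map is defined by $\hat ab=a\times b$, and $\vee$ is its inverse. The standard basis of $\R^3$ is $e_1,e_2,e_3$. When $i,j,k$ appear together, $(i,j,k)$ is a cyclic permutation of $(1,2,3)$. For $a\in\R^3$ and $A\in\R^{3\times3}$,
\begin{gather}
\tr(\hat aA)=-a^T(A-A^T)^\vee,\label{eqn:hat1}\\
(\hat aA+A^T\hat a)^\vee=(\tr(A)I-A)a.\label{eqn:hat2}
\end{gather}
The Haar measure $\dd Q$ has total mass one. The derivatives
\begin{equation*}
\mathsf L_if(Q)=\tfrac{\dd}{\dd t}\big|_{0}f(e^{t\hat e_i}Q),\quad
\mathsf R_if(Q)=\tfrac{\dd}{\dd t}\big|_{0}f(Qe^{t\hat e_i})
\end{equation*}
integrate to zero over $\SO$. In the metric for which $\mathsf L_1,\mathsf L_2,\mathsf L_3$ are orthonormal, the volume of $\SO$ is $8\pi^2$.

Since the rows and columns of $Q\in\SO$ are unit vectors,
\begin{equation}\label{eqn:omega}
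\omega(Q)=Q_{32}^2-Q_{23}^2=Q_{13}^2-Q_{31}^2=Q_{21}^2-Q_{12}^2
\end{equation}
is well defined. It equals $\pm1$ at the nontrivial cyclic permutation matrices, so it does not vanish identically. For diagonal matrices $A,B$ with entries $a_i,b_i$, let
\begin{equation*}
\Delta(A,B)=\sum_{i=1}^3a_i(b_j-b_k)=\sum_{i=1}^3(a_jb_k-a_kb_j).
\end{equation*}
This determinant is zero exactly when $I,A,B$ are linearly dependent.

\subsection{MFG and Its Gaussian Approximation}

The matrix Fisher distribution $\MF(F)$ has the density $\exp(\tr(F^TR))/c(F)$. Let $F=USV^T$ be a proper singular value decomposition, so that $U,V\in\SO$ and $S=\diag(s_1,s_2,s_3)$ with $s_1\geq s_2\geq|s_3|$. Then $c(F)=c(S)$.

A pair $(R,x)$ follows $\mathcal{MG}(\mu,\Sigma,P,U,S,V)$ of \cite{mfg} if
\begin{equation}\label{eqn:MFG}
R=UQV^T,\qquad x=\mu+P\nu+\Sigma_c^{1/2}w,
\end{equation}
where $Q\sim\MF(S)$ and $w\sim\mathcal N(0,I_{n\times n})$ are independent, $\nu$ and $J$ are given by \eqref{eqn:nuJ}, and $\Sigma_c=\Sigma-PJP^T\succ0$. According to \cite[Theorem 3]{mfg}, if $s_3$ is large, then approximately $Q=\exp\hat\eta$ with $\eta\sim\mathcal N(0,J^{-1})$, $\nu=J\eta$, and $x\sim\mathcal N(\mu,\Sigma)$.

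The matrix $J$ is nonsingular exactly when $s_2+s_3>0$. In that case,
\begin{equation}\label{eqn:Jinv}
\det(J)J^{-1}=S^2+(s_1s_2+s_2s_3+s_3s_1)I.
\end{equation}
The condition $s_3\geq0$, or $\det S\geq0$, says that the entries of $J$ satisfy the triangle inequalities, as the principal moments of a physical body do.

\subsection{Discrete Rigid Body}

The identities in the rest of this section hold for every real diagonal $S$. Let
\begin{equation*}
\phi=\tr(QS),\qquad \nu'=Q^T\nu=(SQ-Q^TS)^\vee.
\end{equation*}
The correspondence $\nu\mapsto\nu'$ is one step of the discrete rigid body \cite{mv}.

\begin{lemma}\label{lem:id}
For every $Q\in\SO$,
\begin{align}
\mathsf L_i\phi&=-\nu_i,&\mathsf L_i\nu&=(\phi I-QS)e_i,\label{eqn:L}\\
\mathsf R_i\phi&=-\nu_i',&\mathsf R_i\nu'&=(\phi I-Q^TS)e_i.\label{eqn:R}
\end{align}
For every diagonal matrix $G$,
\begin{equation}\label{eqn:conserved}
\nu^TG\nu-\nu'^TG\nu'=\Delta(G,S^2)\,\omega(Q).
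\end{equation}
\end{lemma}
\begin{proof}
Equations \eqref{eqn:L} and \eqref{eqn:R} follow from \eqref{eqn:hat1} and \eqref{eqn:hat2}. In components, $\nu_i=s_jQ_{kj}-s_kQ_{jk}$ and $\nu_i'=s_kQ_{kj}-s_jQ_{jk}$. Therefore $\nu_i^2-\nu_i'^2=(s_j^2-s_k^2)\omega(Q)$, which gives \eqref{eqn:conserved}.
\end{proof}

For $G=I$ and $G=S^2$, \eqref{eqn:conserved} gives the conservation laws of \cite{mv}. By \eqref{eqn:Jinv}, they amount to conservation of $\|\nu\|^2$ and of the kinetic energy $\frac12\nu^TJ^{-1}\nu$.

\subsection{Quaternion Form}

Identify $g=(g_0,\ldots,g_3)\in\R^4$ with a quaternion, and let $\mathcal Q(g)$ be the matrix of $y\mapsto gy\bar g$ on $\R^3$. Its entries are
\begin{gather*}
\mathcal Q_{ii}=g_0^2+g_i^2-g_j^2-g_k^2,\\
\mathcal Q_{kj}=2(g_jg_k+g_0g_i),\quad \mathcal Q_{jk}=2(g_jg_k-g_0g_i).
\end{gather*}
It maps the uniform distribution on unit quaternions to $\dd Q$. We have $\tr(\mathcal Q(g)S)=g^TKg$, where $K=\diag(\kappa_0,\ldots,\kappa_3)$ with $\kappa_0=s_1+s_2+s_3$ and $\kappa_i=s_i-s_j-s_k$ \cite{prentice}.

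For any $F$, define
\begin{equation}\label{eqn:inv}
\alpha=\tr(F^TF),\ \ \beta=\tfrac12\big(\alpha^2-\tr((F^TF)^2)\big),\ \ \delta=\det F.
\end{equation}
These have the same values for $F=USV^T$ and for $S$. With $u_i=z^2-\alpha+2s_i^2$ and $v_i=2(s_iz+s_js_k)$,
\begin{equation}\label{eqn:pairs}
\begin{aligned}
(z-\kappa_0)(z-\kappa_i)&=u_i-v_i,\\
(z-\kappa_j)(z-\kappa_k)&=u_i+v_i.
\end{aligned}
\end{equation}
Thus the characteristic polynomial of $K$ is
\begin{equation}\label{eqn:chi}
\chi(z)=u_i^2-v_i^2=(z^2-\alpha)^2-8\delta z-4\beta.
\end{equation}

\section{Distribution of the Linear Part}

By \eqref{eqn:MFG}, the linear variable is an affine image of $\nu$ plus independent Gaussian noise. In this section we find the distribution of $\nu$, and then compare $x$ with its Gaussian approximation.

\subsection{Density and Invariance}

For $z\in\R$ and $y\in\R^3$, define the following quartic in $z$:
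\begin{equation}\label{eqn:Gamma}
\Gamma(z,y)=(z^2+\|y\|^2-\alpha)^2-8\delta z-4\beta+4\|Sy\|^2.
\end{equation}

\begin{theorem}\label{thm:density}
Let $Q\sim\MF(S)$ with $s_1\geq s_2\geq|s_3|$. If $s_2>0$, then $\nu$ has a density, given for almost every $y$ by
\begin{equation}\label{eqn:density}
p_\nu(y)=\frac{1}{\pi^2c(S)}\sum_{z\in\R:\ \Gamma(z,y)=0}\frac{e^z}{|\partial_z\Gamma(z,y)|}.
\end{equation}
For every $S$, the distribution of $\nu$ is invariant under $y\mapsto-y$. If $J$ is nonsingular, it is also invariant under the flow of Euler's equation
\begin{equation}\label{eqn:Euler}
\dot y=y\times J^{-1}y.
\end{equation}
\end{theorem}
\begin{proof}
We first solve $\nu=y$ for $Q$. Let $\Xi(y)\in\R^{4\times4}$ be the skew-symmetric matrix of left multiplication by the pure quaternion $y$. Let $q$ be a unit quaternion and $Q=\mathcal Q(q)$. The vectors $q,\Xi(e_1)q,\Xi(e_2)q,\Xi(e_3)q$ are orthonormal. Since $e^{t\hat e_i}Q=\mathcal Q(e^{t\Xi(e_i)/2}q)$, \eqref{eqn:L} gives $(\Xi(e_i)q)^TKq=-\nu_i$. Expanding $Kq$ in this basis,
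\begin{equation*}
(K+\Xi(y))q=\phi q+\Xi(y-\nu)q.
\end{equation*}
Hence $\nu=y$ if and only if $q$ is an eigenvector of $K+\Xi(y)$, and the eigenvalue is then $\phi$.

The entries of $\Xi(y)$ in the positions $(0,i)$ and $(j,k)$ are $\pm y_i$. Its principal minors of odd order vanish, and its determinant is $\|y\|^4$. Expanding in these minors and using \eqref{eqn:pairs},
\begin{align*}
\det(zI_{4\times4}-K-\Xi(y))&=\chi(z)+2\sum_iu_iy_i^2+\|y\|^4\\
&=\Gamma(z,y).
\end{align*}

Next, let $W=QS$. By \eqref{eqn:L}, the Jacobian determinant of $Q\mapsto\nu$ is $\det(\phi I-W)$. As $\|\nu\|^2=\alpha-\tr(W^2)$ and $\phi=\tr W$,
\begin{align}
\partial_z\Gamma(\phi,\nu)&=4\phi(\phi^2-\tr(W^2))-8\det W\nonumber\\
&=8\det(\phi I-W).\label{eqn:Jac}
\end{align}
Suppose $s_2>0$. This determinant is nonzero at $Q=I$ if $s_3\geq0$, and at $Q=\diag(-1,-1,1)$ if $s_3<0$. It is analytic, so the critical points form a null set. The critical values form a null set by Sard's theorem.

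Let $y$ be a regular value. Each real root of $\Gamma(\cdot,y)$ has a real unit eigenvector, and so it comes from a preimage of $y$. The root is simple by \eqref{eqn:Jac}, and its unit eigenvector is unique up to sign. Thus the preimages correspond bijectively to the real roots. The density of $Q$ with respect to the Riemannian volume is $e^\phi/(8\pi^2c(S))$, and a change of variables yields \eqref{eqn:density}.

This density depends on $y$ only through $\|y\|^2$ and $\|Sy\|^2$. In particular it is even, and the symmetry extends to $s_2=0$ by weak continuity in $S$. If $J$ is nonsingular, then $s_2>0$. The vector field \eqref{eqn:Euler} is divergence free, and by \eqref{eqn:Jinv} it conserves both quantities. Its flow therefore preserves the distribution.
\end{proof}

The Gaussian approximation makes the density of $\nu$ a function of the kinetic energy alone. The exact density is a function of the kinetic energy and the magnitude of the angular momentum, so it is still an equilibrium of the same body.

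It also follows that $x$ is always symmetric about $\mu$. This is not evident from the definition. The inversion $Q\mapsto Q^T$ preserves $\MF(S)$, but it sends $\nu$ to $-\nu'$, which in general differs from $-\nu$.

\subsection{Gaussian Upper Bound}

Let $|S|=\diag(s_1,s_2,|s_3|)$ and $\bar J=\tr(|S|)I-|S|$.

\begin{theorem}\label{thm:convex}
Let $(R,x)$ be given by \eqref{eqn:MFG}. Let $\xi\sim\mathcal N(0,\bar J)$ be independent of $w$, and let $\bar x=\mu+P\xi+\Sigma_c^{1/2}w$. For every convex $f:\R^{n+3}\to\R$,
\begin{equation}\label{eqn:convex}
\E[f(x,\nu)]\leq\E[f(\bar x,\xi)].
\end{equation}
If $s_3\geq0$, then $\bar J=J$ and $\bar x\sim\mathcal N(\mu,\Sigma)$.
\end{theorem}
\begin{proof}
Let $W=QS$ and $\bar W=\E[W\,|\,\nu\nu^T]$. Since $\nu$ is symmetric by Theorem \ref{thm:density},
\begin{equation*}
\bar W-\bar W^T=\E[\hat\nu\,|\,\nu\nu^T]=0.
\end{equation*}
Jensen's inequality then gives
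\begin{equation*}
\bar W^2=\bar W^T\bar W\preceq\E[W^TW\,|\,\nu\nu^T]=S^2.
\end{equation*}
The matrix square root is monotone, so $\bar W\preceq(\bar W^2)^{1/2}\preceq|S|$. Because $\tr(C)I-C\succeq0$ for every $C\succeq0$, we obtain
\begin{equation}\label{eqn:kernel}
\tr(\bar W)I-\bar W\preceq\bar J.
\end{equation}

Let $\psi:\R^3\to\R$ be smooth, even and convex. The integral of $\sum_i\mathsf L_i(e^\phi\partial_i\psi(\nu))$ is zero, so \eqref{eqn:L} gives
\begin{equation*}
\E[\nu^T\nabla\psi(\nu)]=\E\big[\tr\big(\nabla^2\psi(\nu)(\tr(W)I-W)\big)\big].
\end{equation*}
The Hessian is even, hence a function of $\nu\nu^T$, and $W$ may be replaced by $\bar W$. The Hessian is also positive semidefinite, so by \eqref{eqn:kernel},
\begin{equation}\label{eqn:stein}
\E[\nu^T\nabla\psi(\nu)]\leq\E[\tr(\bar J\nabla^2\psi(\nu))].
\end{equation}

We conclude by the standard Gaussian interpolation (see, e.g., \cite{npv}). A convex function is an increasing limit of maxima of finitely many affine functions. After mollifying these, we may assume that $f$ is smooth with bounded first and second derivatives. Let $\psi$ be the even part of $y\mapsto\E[f(\mu+Py+\Sigma_c^{1/2}w,y)]$. As $\nu$ and $\xi$ are symmetric, \eqref{eqn:convex} is equivalent to $\E[\psi(\nu)]\leq\E[\psi(\xi)]$.

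The function $\psi_t(y)=\E[\psi(\sqrt t\,y+\sqrt{1-t}\,\xi)]$ is even and convex. For $0<t<1$, Gaussian integration by parts gives
\begin{equation*}
\frac{\dd}{\dd t}\E[\psi_t(\nu)]=\frac1{2t}\E\big[\nu^T\nabla\psi_t(\nu)-\tr(\bar J\nabla^2\psi_t(\nu))\big],
\end{equation*}
which is nonpositive by \eqref{eqn:stein}. Comparing $t=0$ with $t=1$ proves the claim.
\end{proof}

In the construction of \cite{mfg}, $\mathcal N(\mu,\Sigma)$ is the distribution of $x$ before conditioning on the rotation constraint. For $s_3\geq0$, this conditioning never increases a convex risk, although the constraint is not convex. The following consequence uses a known tail comparison argument \cite{pinelis}.

\begin{corollary}\label{cor:ellipsoid}
If $s_3\geq0$, then for every $r>0$,
\begin{equation*}
\mathrm P\big[(x-\mu)^T\Sigma^{-1}(x-\mu)\geq r^2\big]\leq e\,\mathrm P\big[\|w\|\geq r\big].
\end{equation*}
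\end{corollary}
\begin{proof}
The density of $\|w\|$ is log-concave, and so is $\Psi(t)=\mathrm P[\|w\|\geq t]$. With $\lambda=-\Psi'(r)/\Psi(r)>0$, we have $\Psi(t)\leq\Psi(r)e^{-\lambda(t-r)}$ for all real $t$. Apply Theorem \ref{thm:convex} to
\begin{equation*}
f(x)=\max\{0,\,1+\lambda(\|\Sigma^{-1/2}(x-\mu)\|-r)\}.
\end{equation*}
The probability is at most $\lambda\int_{r-1/\lambda}^\infty\Psi(t)\,\dd t\leq e\Psi(r)$.
\end{proof}

This bound concerns the MFG itself. It does not account for the error that an estimator makes in fitting an MFG to the true posterior.

\section{Distribution of the Attitude Part}

In this section we show that the same rigid body governs the attitude. Let $\mathcal H_\ell$ be the space of harmonic homogeneous polynomials of degree $\ell$ on $\R^3$, with the $L^2$ inner product of the unit sphere. The irreducible representations of $\SO$ are $(\rho_\ell(R)h)(y)=h(R^Ty)$ for $h\in\mathcal H_\ell$.

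The Fourier coefficients $\E[\rho_\ell(R)]$ determine the distribution of a random rotation, and they multiply under independent products. Every moment of $R$ is a finite linear combination of their entries. We write $\Phi_\ell(S)=\E[\rho_\ell(Q)]$ for $Q\sim\MF(S)$. Two distributions on $\SO$ are said to \emph{commute} if $R_1R_2$ and $R_2R_1$ have the same distribution for independent samples $R_1,R_2$ from them.

\subsection{Rotational Brownian Motion}

The attitude error caused by white gyro noise solves the Stratonovich equation $B_t^T\dd B_t=(H\dd\zeta_t)^\wedge$ with $B_0=I$, where $\zeta_t$ is a standard Wiener process. We call $B_t$ the Brownian motion with covariance $G=HH^T$. Its Fourier coefficients are
\begin{equation*}
\E[\rho_\ell(B_t)]=e^{t\mathcal A_\ell(G)/2},\qquad\mathcal A_\ell(G)=\sum_{a,b=1}^3G_{ab}X_aX_b,
\end{equation*}
where $X_a=\frac{\dd}{\dd t}|_0\rho_\ell(e^{t\hat e_a})$ \cite{chirikjian}. The operator $-\frac12\mathcal A_\ell(J^{-1})$ is the Hamiltonian of the quantum rigid body with inertia $J$.

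\begin{theorem}\label{thm:BM}
Let $F$ be symmetric, $G\succeq0$ and $t>0$. Then $\MF(F)$ commutes with the distribution of $B_t$ if and only if $FG=GF$ and $I,F^2,G$ are linearly dependent. In particular, if $J$ is nonsingular, $\MF(S)$ commutes with the Brownian motion of covariance $J^{-1}$.
\end{theorem}
\begin{proof}
After conjugation by a rotation, $F=S$ is diagonal. If $F$ and $G$ commute, we take $G$ to be diagonal as well. Since $\mathcal A_\ell(G)$ is self-adjoint, the distributions commute exactly when $\mathcal A_\ell(G)$ commutes with $\Phi_\ell(S)$ for every $\ell$.

We have $\mathsf L_a\rho_\ell=X_a\rho_\ell$ and $\mathsf R_a\rho_\ell=\rho_\ell X_a$. Integrating by parts twice,
\begin{equation*}
\mathcal A_\ell(G)\Phi_\ell(S)-\Phi_\ell(S)\mathcal A_\ell(G)=\E[\sigma(Q)\rho_\ell(Q)],
\end{equation*}
where, by \eqref{eqn:L} and \eqref{eqn:R},
\begin{align*}
\sigma&=e^{-\phi}\sum_{a,b}G_{ab}(\mathsf L_a\mathsf L_b-\mathsf R_a\mathsf R_b)e^\phi\\
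&=\nu^TG\nu-\nu'^TG\nu'+\tr((SG-GS)Q).
\end{align*}
By the Peter--Weyl theorem, all of these commutators vanish exactly when $\sigma\equiv0$.

The first two terms of $\sigma$ vanish to second order at $Q=I$, and $SG-GS$ is skew-symmetric. So $\sigma\equiv0$ forces $SG=GS$. In that case $\sigma=\Delta(G,S^2)\omega$ by \eqref{eqn:conserved}, which proves the criterion. The last assertion follows from \eqref{eqn:Jinv}.
\end{proof}

Thus gyro noise of covariance $J^{-1}$ has the same effect on the attitude error whether it acts on the body side or on the inertial side.

\subsection{Fourier Coefficients}

We use the following classical result \cite[Ch.~XXIII]{ww}, \cite{patera}. If $s_1^2,s_2^2,s_3^2$ are distinct, then $\mathcal H_\ell$ has an orthogonal basis of eigenvectors of $\mathcal A_\ell(S^2)$ of the form
\begin{equation}\label{eqn:Lame}
h(y)=y_1^{\epsilon_1}y_2^{\epsilon_2}y_3^{\epsilon_3}\prod_{a=1}^r\left(\sum_{i=1}^3\frac{y_i^2}{s_i^2-\theta_a}\right).
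\end{equation}
Here $\epsilon_i\in\{0,1\}$ and $\epsilon_1+\epsilon_2+\epsilon_3+2r=\ell$. The real numbers $\theta_a$ are the zeros of a Lam\'e polynomial, and they satisfy
\begin{equation*}
\sum_{i=1}^3\frac{1+2\epsilon_i}{\theta_a-s_i^2}+\sum_{b\neq a}\frac4{\theta_a-\theta_b}=0.
\end{equation*}
We refer to \eqref{eqn:Lame} as the Lam\'e harmonics of $S$. They are also known as sphero-conal harmonics.

Define $M(z)=\diag(m_1,m_2,m_3)$ by
\begin{equation*}
m_i(z)=zv_i-s_iu_i=s_i(z^2+\alpha-2s_i^2)+2s_js_kz.
\end{equation*}
Below, contour integrals are taken counterclockwise around a circle enclosing $\kappa_0,\ldots,\kappa_3$. The branch of $\chi^{1/2}$ is analytic outside the real segment spanned by these points, and is asymptotic to $z^2$. A vector $y\in\mathbb C^3$ is called \emph{null} if $y^Ty=0$.

\begin{lemma}\label{lem:Fourier}
Let $Q\sim\MF(S)$ for any real diagonal $S$. For every $h\in\mathcal H_\ell$ and every null vector $y$,
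\begin{equation}\label{eqn:Fourier}
\E[h(Q^Ty)]=\frac{(2\ell)!}{2\pi\ii\,\ell!\,c(S)}\oint\frac{e^z\,h(M(z)y)}{\chi(z)^{\ell+1/2}}\,\dd z.
\end{equation}
In addition,
\begin{equation}\label{eqn:confocal}
m_i(z)^2-m_j(z)^2=(s_i^2-s_j^2)\chi(z).
\end{equation}
\end{lemma}
\begin{proof}
The calculation is given in Appendix \ref{app:Fourier}.
\end{proof}

A polynomial vanishing on all null vectors is divisible by $y^Ty$, and so it is zero if it is harmonic. Therefore \eqref{eqn:Fourier} determines $\Phi_\ell(S)$ for every $S$. The case $\ell=0$ is the known Laplace inversion formula for $c(S)$ \cite{kume}.

\begin{theorem}\label{thm:Lame}
Suppose $s_1^2,s_2^2,s_3^2$ are distinct. Every Lam\'e harmonic \eqref{eqn:Lame} satisfies $\Phi_\ell(S)h=\Lambda_hh$, where
\begin{equation}\label{eqn:eig}
\Lambda_h=\frac{(2\ell)!}{2\pi\ii\,\ell!\,c(S)}\oint\frac{e^z\,\Pi_h(z)}{\chi(z)^{\ell+1/2}}\,\dd z,
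\end{equation}
and $\Pi_h$ is the polynomial
\begin{equation*}
\Pi_h=m_1^{\epsilon_1}m_2^{\epsilon_2}m_3^{\epsilon_3}\prod_{a=1}^r\big(m_1^2+(\theta_a-s_1^2)\chi\big).
\end{equation*}
\end{theorem}
\begin{proof}
By \eqref{eqn:confocal}, $m_i^2=m_1^2+(\theta_a-s_1^2)\chi+(s_i^2-\theta_a)\chi$. Hence
\begin{equation*}
\sum_i\frac{m_i^2y_i^2}{s_i^2-\theta_a}=\big(m_1^2+(\theta_a-s_1^2)\chi\big)\sum_i\frac{y_i^2}{s_i^2-\theta_a}+\chi\,y^Ty.
\end{equation*}
For null $y$, this gives $h(M(z)y)=\Pi_h(z)h(y)$. By \eqref{eqn:Fourier}, the harmonic polynomial $\Phi_\ell(S)h-\Lambda_hh$ vanishes on all null vectors, and so it is zero.
\end{proof}

Since $\mathcal A_\ell(I)$ is a multiple of the identity, \eqref{eqn:Jinv} shows that the Lam\'e harmonics are also the eigenvectors of $\mathcal A_\ell(J^{-1})$. Replacing $\MF(S)$ by the Brownian motion suggested by its Gaussian approximation therefore changes only the eigenvalues, at every order and every concentration.

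\begin{remark}
Under the assumption of Theorem \ref{thm:Lame}, Fourier inversion gives the density of a product of $N$ independent samples from $\MF(S)$ as
\begin{equation*}
\sum_{\ell=0}^\infty(2\ell+1)\sum_h\Lambda_h^N\,\frac{\langle h,\rho_\ell(R)h\rangle}{\langle h,h\rangle},
\end{equation*}
where $h$ runs over the Lam\'e harmonics of degree $\ell$. Also, $tS$ has the same harmonics as $S$ up to scaling, and the functions $e^{t\phi}$, $t>0$, span a dense subspace of the continuous functions of $\phi$. So the same basis diagonalizes the Fourier coefficients of every density that is a continuous function of $\tr(QS)$.
\end{remark}

The coefficients $\Phi_\ell$ also generate all joint moments of MFG.

\begin{corollary}
Let $(R,x)$ be given by \eqref{eqn:MFG}. For $b\in\R^n$, let $(I+\widehat{P^Tb})S=U_bS_bV_b^T$ be a proper singular value decomposition. Then
\begin{align*}
\E[e^{b^Tx}\rho_\ell(R)]={}&e^{b^T\mu+\frac12b^T\Sigma_cb}\,\frac{c(S_b)}{c(S)}\\
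&\times\rho_\ell(UU_b)\Phi_\ell(S_b)\rho_\ell(VV_b)^{-1}.
\end{align*}
\end{corollary}
\begin{proof}
By \eqref{eqn:hat1}, $\phi+b^TP\nu=\tr((U_bS_bV_b^T)^TQ)$. Integrate over $w$, and change the variable from $Q$ to $U_b^TQV_b$.
\end{proof}

\subsection{Commuting Matrix Fisher Distributions}

Finally, we determine when the order of two matrix Fisher errors can be exchanged. We consider symmetric parameters, which include every error whose mean attitude is the identity.

\begin{theorem}\label{thm:commute}
Let $F,\tilde F\in\R^{3\times3}$ be symmetric. Then $\MF(F)$ and $\MF(\tilde F)$ commute if and only if $F\tilde F=\tilde FF$ and $I,F^2,\tilde F^2$ are linearly dependent.

More precisely, let $Q\sim\MF(S)$ and $\tilde Q\sim\MF(\tilde S)$ be independent, where $S,\tilde S$ are any real diagonal matrices. The densities of their two products satisfy, at every $R\in\SO$,
\begin{equation}\label{eqn:sign}
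\operatorname{sgn}\big(p_{Q\tilde Q}(R)-p_{\tilde QQ}(R)\big)=\operatorname{sgn}\big(\Delta(S^2,\tilde S^2)\,\omega(R)\big).
\end{equation}
\end{theorem}
\begin{proof}
We begin with \eqref{eqn:sign}. Let $Y=S+R\tilde S$ and $\tilde Y=\tilde S+RS$. The convolution formula gives
\begin{equation}\label{eqn:conv}
p_{Q\tilde Q}(R)=\frac{c(Y)}{c(S)c(\tilde S)},\quad p_{\tilde QQ}(R)=\frac{c(\tilde Y)}{c(S)c(\tilde S)}.
\end{equation}
We compare the invariants \eqref{eqn:inv} of $Y$ and $\tilde Y$. If $S$ is invertible and $C=\tilde SS^{-1}$, then
\begin{equation}\label{eqn:det}
\det(I+RC)=\det(R^T+C)=\det(R+C).
\end{equation}
Hence $\det Y=\det\tilde Y$, and by continuity this holds for every $S$. The matrices $Y^TY$ and $\tilde Y^T\tilde Y$ both have the diagonal entries $s_i^2+\tilde s_i^2+2s_i\tilde s_iR_{ii}$, so $\alpha(Y)=\alpha(\tilde Y)$. Their $(j,k)$ entries are
\begin{equation*}
s_j\tilde s_kR_{jk}+\tilde s_js_kR_{kj}\quad\text{and}\quad\tilde s_js_kR_{jk}+s_j\tilde s_kR_{kj}.
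\end{equation*}
Since $\beta(Y)$ is the sum of the principal $2\times2$ minors of $Y^TY$,
\begin{align}
\beta(Y)-\beta(\tilde Y)&=\sum_i(s_j^2\tilde s_k^2-s_k^2\tilde s_j^2)(R_{kj}^2-R_{jk}^2)\nonumber\\
&=\Delta(S^2,\tilde S^2)\,\omega(R).\label{eqn:beta}
\end{align}

Next we show that $c$ is strictly increasing in $\beta$ when $\alpha$ and $\delta$ are fixed. A monic quartic has only real roots exactly when its derivative has only real roots $z_1\leq z_2\leq z_3$ and its values there are nonpositive, nonnegative and nonpositive, respectively. As $\beta$ only shifts \eqref{eqn:chi} by a constant, $\chi$ has four real roots $\kappa_a$ for every $\beta$ between $\beta(Y)$ and $\beta(\tilde Y)$. By \eqref{eqn:Fourier} with $\ell=0$,
\begin{equation*}
c=\frac1{2\pi\ii}\oint e^z\chi^{-1/2}\dd z,\qquad\frac{\partial c}{\partial\beta}=\frac2{2\pi\ii}\oint e^z\chi^{-3/2}\dd z.
\end{equation*}
Now $\chi^{-3/2}$ is the Laplace transform of the convolution of the four positive functions $2\sqrt{t/\pi}\,e^{\kappa_at}$ on $t>0$. The derivative above is twice this convolution at $t=1$, and so it is positive. With \eqref{eqn:conv} and \eqref{eqn:beta}, this proves \eqref{eqn:sign}.

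If $F$ and $\tilde F$ commute, one rotation diagonalizes both, and the criterion follows from \eqref{eqn:sign}. It remains to show that $F$ and $\tilde F$ commute whenever the distributions do. For diagonal $S$, we have $\E[Q]=\diag(d_1,d_2,d_3)$ with $d_i=\partial\log c(S)/\partial s_i$ \cite{lee}. The function $\log c$ is symmetric in $s_1,s_2,s_3$. It is strictly convex, because $1,Q_{11},Q_{22},Q_{33}$ are linearly independent. Its gradient is thus injective and equivariant under permutations, so $d_i=d_j$ if and only if $s_i=s_j$. Consequently, a symmetric $F$ has the same eigenspaces as the first moment of $\MF(F)$. Commuting distributions have commuting first moments, and hence $F\tilde F=\tilde FF$.
\end{proof}

\begin{corollary}
Let $F,\tilde F$ be symmetric, and suppose that $J=\tr(F)I-F$ and $\tilde J=\tr(\tilde F)I-\tilde F$ are positive definite. Then $\MF(F)$ and $\MF(\tilde F)$ commute if and only if $I,J^{-1},\tilde J^{-1}$ are linearly dependent.
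\end{corollary}
\begin{proof}
By \eqref{eqn:Jinv}, this dependence is equivalent to that of $I,F^2,\tilde F^2$. It also forces $J$ and $\tilde J$ to commute.
\end{proof}

So an exact property of two arbitrarily dispersed distributions can be read from the covariances of their Gaussian approximations. When the order does matter for diagonal parameters, \eqref{eqn:sign} shows that the maximum likelihood decision about it from one sample uses only the sign of $R_{21}^2-R_{12}^2$. Appendix \ref{app:SOd} extends the sufficiency part of Theorem \ref{thm:commute} to every dimension.

\section{Examples}

\subsection{Isotropic Parameter}

For $S=sI$ with $s>0$, the quartic \eqref{eqn:Gamma} factors as
\begin{equation*}
\big((z+s)^2+\|y\|^2\big)\big((z-s)^2+\|y\|^2-4s^2\big).
\end{equation*}
For $0<\|y\|<2s$ and $r=\sqrt{4s^2-\|y\|^2}$, Theorem \ref{thm:density} gives
\begin{equation*}
p_\nu(y)=\frac{e^s}{8\pi^2s\,r\,c(S)}\left(\frac{e^r}{2s+r}+\frac{e^{-r}}{2s-r}\right).
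\end{equation*}
This agrees with a direct calculation from $\|\nu\|=2s\sin\vartheta$, where the rotation angle $\vartheta$ has the Haar density $(1-\cos\vartheta)/\pi$.

\subsection{Commuting Anisotropic Errors}

Let $S=\diag(7,5,1)$ and $\tilde S=\diag(17,13,7)$. Neither distribution has an axis of rotational symmetry, and the parameters are not proportional. Nevertheless $\tilde S^2=5S^2+44I$, so $\MF(S)$ and $\MF(\tilde S)$ commute. Both also commute with gyro noise of covariance $J^{-1}=\frac1{24}\diag(4,3,2)$. If the entry $13$ is changed to $12$, the two distributions no longer commute.

\subsection{Negative Determinant}

The bound by $\mathcal N(\mu,\Sigma)$ can fail when $s_3<0$. Take $S=\diag(100,50,-50)$, one of the noise parameters used in \cite{mfg}, with $n=1$ and $P=[p,0,0]$. Then $J_{11}=0$ and $\Sigma_c=\Sigma$, while $\nu_1=50(Q_{32}+Q_{23})$. The variance of $x$ is $\Sigma+p^2\E[\nu_1^2]$, which exceeds $\Sigma$ by an arbitrary factor as $p$ grows. Theorem \ref{thm:convex} still applies, with the Gaussian variance $\Sigma+100p^2$.

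\section{Conclusion}

The inertia matrix in the definition of MFG has an exact meaning at every level of concentration. When it is nonsingular, the correlation vector is an equilibrium of Euler's equation, and the attitude error commutes with the Brownian motion of the same body. For distinct singular values, this reduces each Fourier coefficient of the matrix Fisher distribution to one-dimensional integrals built from Lam\'e polynomials. The same structure identifies all commuting pairs with symmetric parameters on $\SO$. For $\det S\geq0$, it also shows that the Gaussian approximation of the linear variable is conservative for every convex risk.

\appendices

\section{Calculation of the Fourier Coefficients}\label{app:Fourier}

\begin{proof}[Proof of Lemma \ref{lem:Fourier}]
For real $z>\max_a\kappa_a$, let $g\in\R^4$ be a centered Gaussian vector with covariance $\frac12(zI_{4\times4}-K)^{-1}$. Put $\lambda_a=1/(z-\kappa_a)$. Then $\E[\mathcal Q(g)]=\diag(\tau_1,\tau_2,\tau_3)$, where by \eqref{eqn:pairs},
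\begin{equation*}
\tau_i=\frac{\lambda_0+\lambda_i-\lambda_j-\lambda_k}2=\frac{z-s_i}{u_i-v_i}-\frac{z+s_i}{u_i+v_i}=\frac{2m_i}\chi.
\end{equation*}
It follows that
\begin{align*}
\tau_i^2-\tau_j^2&=(\lambda_0-\lambda_k)(\lambda_i-\lambda_j)\\
&=\frac{(\kappa_0-\kappa_k)(\kappa_i-\kappa_j)}\chi=\frac{4(s_i^2-s_j^2)}\chi.
\end{align*}
This proves the polynomial identity \eqref{eqn:confocal}.

Next, we claim that for null vectors $y$ and $b$, the quadratic form $y^T\mathcal Q(g)b$ is the square of a complex linear form in $g$. For $y=e_1-\ii e_2$ and $b=e_1+\ii e_2$, it equals
\begin{equation*}
\mathcal Q_{11}+\mathcal Q_{22}+\ii(\mathcal Q_{12}-\mathcal Q_{21})=2(g_0-\ii g_3)^2.
\end{equation*}
The real and imaginary parts of a null vector are orthogonal and have equal length. So every other pair is obtained from this one by scaling and rotating $y$ and $b$. These rotations multiply $g$ by unit quaternions on the left and right, which is a linear substitution. The claim follows.

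Any complex linear form $L$ of a centered Gaussian vector satisfies $\E[L^{2\ell}]=\frac{(2\ell)!}{2^\ell\ell!}\E[L^2]^\ell$. Therefore, for $h(y)=(b^Ty)^\ell$ and null $y$,
\begin{equation}\label{eqn:Wick}
\E[h(\mathcal Q(g)^Ty)]=\frac{(2\ell)!}{\ell!}\,\frac{h(M(z)y)}{\chi(z)^\ell}.
\end{equation}
As $b$ runs over the null vectors, these polynomials span a nonzero invariant subspace of the complexification of $\mathcal H_\ell$, and hence all of it. Thus \eqref{eqn:Wick} holds for every $h\in\mathcal H_\ell$.

The density of $g$ is $\pi^{-2}\chi(z)^{1/2}e^{-z\|g\|^2+g^TKg}$. Write $g=\sqrt t\,q$ with a unit quaternion $q$. Since the unit three-sphere has area $2\pi^2$, \eqref{eqn:Wick} becomes
\begin{equation*}
\int_0^\infty e^{-zt}\,t^{\ell+1}\gamma(t)\,\dd t=\frac{(2\ell)!}{\ell!}\,\frac{h(M(z)y)}{\chi(z)^{\ell+1/2}},
\end{equation*}
where $\gamma(t)=\int e^{t\phi}h(Q^Ty)\,\dd Q$.

Denote the right hand side by $\Theta(z)$. It is analytic outside the segment spanned by the $\kappa_a$, and it vanishes at infinity. By Cauchy's formula, it is the Laplace transform of $\frac1{2\pi\ii}\oint e^{tz}\Theta(z)\,\dd z$. By uniqueness of the Laplace transform, this function equals $t^{\ell+1}\gamma(t)$. Setting $t=1$ and dividing by $c(S)$ gives \eqref{eqn:Fourier}.
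\end{proof}

\section{Commutation in Higher Dimensions}\label{app:SOd}

\begin{proposition}
Let $S,\tilde S\in\R^{d\times d}$ be diagonal, and suppose $I,S^2,\tilde S^2$ are linearly dependent. Then the matrix Fisher distributions on $\mathrm{SO}(d)$ with parameters $S$ and $\tilde S$ commute.
\end{proposition}
\begin{proof}
The points $(s_a^2,\tilde s_a^2)$ lie on a line. Translate them by a small vector with positive entries so that the line misses the origin. By continuity, we may thus assume that $S$ is invertible and $I=a_0S^2+b_0\tilde S^2$.

Equations \eqref{eqn:conv} and \eqref{eqn:det} hold on $\mathrm{SO}(d)$, so it suffices to show that $Y$ and $\tilde Y$ have the same singular values. For small $z$, put $a=1-za_0$, $b=1-zb_0\neq0$ and $X=b\tilde SS^{-1}+R$. Direct multiplication gives
\begin{align*}
S^{-1}(Y^TY-zI)S^{-1}&=(a-b^{-1})I+b^{-1}XX^T,\\
S^{-1}(\tilde Y^T\tilde Y-zI)S^{-1}&=(a-b^{-1})I+b^{-1}X^TX.
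\end{align*}
The two right hand sides have the same determinant. Hence $Y^TY$ and $\tilde Y^T\tilde Y$ have the same characteristic polynomial.
\end{proof}

\end{document}
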